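# Rolling-Window Estimation of Pairwise GFEVD Networks: A Short Proof of the Error Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of the rolling-window error bound of Lin, Liu and Rojas (2026) for stock networks built from pairwise Generalized Forecast Error Variance Decomposition (GFEVD). The original argument passes from the regression coefficients to the residuals and then to their covariance, and confines the estimates to a neighborhood on which the decomposition is smooth. We replace these stages with two identities. The first is linear jointly in the coefficients and the covariance, so one concentration bound controls both. The second expresses the error in a variance share using only its population denominator. The resulting inequality implies the original one, has no quadratic remainder, and holds for every window length.

**Keywords:** Generalized Forecast Error Variance Decomposition; Rolling Window; Yule–Walker Equations; Minimum Spanning Tree.

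**JEL Classification:** C13, C32, C58.

## 1 Introduction

A dependency network is useful for stock selection only if its edges can be estimated with some accuracy. When the estimates come from a rolling window, two errors compete. A short window leaves considerable sampling noise, while a long one includes dates at which the market behaved differently.

Lin, Liu and Rojas (2026), henceforth LLR, quantify this trade-off for edge costs obtained from bivariate vector autoregressions (VARs). Their Proposition 5 bounds the largest cost error by a sampling term, a drift term and a quadratic remainder, provided that the window length satisfies a smallness condition. We regard this proposition as their main theorem. It underlies their recovery guarantees and their window-length benchmark, and it is the only one of their propositions with a long proof.

Our first objective is to remove the separate analysis of the residual covariance. Written as an average of squared residuals, this estimator is quadratic in the fitted coefficients. It also equals the average product of the residual and the observed return, which is linear in them. The coefficients and the covariance therefore solve a single linear system.

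Our second objective is to remove the need to keep the estimates close to the population parameters. A normalized variance share has the form $P/(P+Q)$, where $P$ and $Q$ are polynomials. Because the estimated share lies between zero and one, its error can be bounded without controlling its denominator.

The contribution is a proof that combines these two familiar devices, with the Azuma–Hoeffding inequality as its only probabilistic input. Section 2 discusses earlier work, and Section 3 states the result. Section 4 relaxes two assumptions, and Section 5 concludes. The full proof of the main result is Appendix A.1.

## 2 Related Literature

### 2.1 Variance Decompositions and Financial Networks

Pesaran and Shin (1998) developed the generalized decomposition, and Diebold and Yilmaz (2012) used its row-normalized form to measure spillovers. Mantegna (1999) introduced minimum spanning trees (MSTs) as summaries of stock dependence, and Tarjan (1982) analyzed the sensitivity of an MST to its edge costs. The model studied here and the bound that we reprove are due to LLR.

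The only earlier proof of this bound known to us is in Appendix A.5 of LLR. It first bounds the coefficient error and transfers that bound to each residual. It then splits the covariance error into three parts, one of which needs a second concentration bound. Finally, it bounds the forecast-error variances, the normalizing sums and the derivative of the decomposition on a neighborhood of the parameter set. The residual stage produces the quadratic remainder, and the neighborhood produces the restriction on the window. Neither stage occurs in our proof.

### 2.2 Estimation under Time-Varying Parameters

Dahlhaus and Giraitis (1998) studied the bias and variance of local autoregressive estimators. Kley, Preuß and Fryzlewicz (2019) obtained a non-asymptotic bound for localized Yule–Walker estimators, and Ding, Qiu and Chen (2017) treated sparse time-varying VARs. Splitting a sliding-window coefficient error into noise and drift is standard. It appears in LLR and, for example, in Cheung, Simchi-Levi and Zhu (2022).

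Our two devices also have precedents. The linear system is the least-squares form of the Yule–Walker equations with the lag-zero equation included (see Whittle, 1963). We apply the noise and drift split to this whole system. The ratio argument is the usual one for self-normalized importance sampling (see Agapiou et al., 2017).

## 3 Theoretical Framework

### 3.1 Pairwise VAR and Edge Costs

Consider $N\ge2$ stocks and their $M=N(N-1)/2$ pairs. Fix a date $t$, a horizon $H\ge1$ and a window $\mathcal I=\{t-n+1,\dots,t\}$. A bar denotes an average over $s\in\mathcal I$. We write $\|\cdot\|$ for the largest absolute entry and $\|\cdot\|_2$ for the spectral norm.

Suppressing the pair index, the returns $x_s\in\mathbb R^2$ of each pair follow

$$
x_s=B_sz_{s-1}+u_s,\qquad z_s=\begin{pmatrix}1\\x_s\end{pmatrix},\qquad B_s=(\mu_s\;\;A_s).
\tag{3.1}
$$

With $G=\overline{z_{s-1}z_{s-1}^\top}$, the rolling least-squares estimates are

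$$
\widehat B=\overline{x_sz_{s-1}^\top}\,G^{-1},\qquad
\widehat u_s=x_s-\widehat Bz_{s-1},\qquad
\widehat\Sigma=\overline{\widehat u_s\widehat u_s^\top}.
\tag{3.2}
$$

For a lag matrix $A$ and a covariance matrix $\Sigma=(\sigma_{ab})$, the generalized contributions, the normalized shares and the edge cost are

$$
\theta_{ab}=\frac{\sigma_{bb}^{-1}\sum_{h=0}^{H-1}(A^h\Sigma)_{ab}^2}{\sum_{h=0}^{H-1}\big(A^h\Sigma(A^h)^\top\big)_{aa}},\qquad
\omega_{ab}=\frac{\theta_{ab}}{\theta_{a1}+\theta_{a2}},\qquad
d=1-\max\{\omega_{12},\omega_{21}\}.
\tag{3.3}
$$

Let $\Sigma_s$ be the covariance of $u_s$. The matrix $D_t$ collects the costs of all pairs at $(A_t,\Sigma_t)$, and $\widehat D_t$ collects them at $(\widehat A,\widehat\Sigma)$. Both have zero diagonal. If $G$ is singular or a residual variance is zero, the estimated shares may be given any values in $[0,1]$.

### 3.2 A Polynomial Form of the Variance Share

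The contributions $\theta_{11}$ and $\theta_{12}$ have the same denominator, so it cancels under normalization. Multiplying through by $\sigma_{11}\sigma_{22}$ gives

$$
\omega_{12}=\frac{P}{P+Q},\qquad
P=\sigma_{11}\sum_{h=0}^{H-1}(A^h\Sigma)_{12}^2,\qquad
Q=\sigma_{22}\sum_{h=0}^{H-1}(A^h\Sigma)_{11}^2.
\tag{3.4}
$$

This form also displays the correlation equivalence in Proposition 1 of LLR. If $A$ is diagonal, then $(A^h\Sigma)_{1b}=A_{11}^h\sigma_{1b}$, so $P/Q=\rho^2$, where $\rho$ is the innovation correlation. By symmetry, $d=1/(1+\rho^2)$, which is strictly decreasing in $|\rho|$.

### 3.3 Rolling-Window Estimation Error

The parameters are nonrandom. We assume the following for all pairs and all $s\in\mathcal I$, with common constants $K\ge1$, $\lambda,g>0$ and $L_B,L_\Sigma,\eta\ge0$.

- **(A1)** The returns are adapted to a filtration $(\mathcal F_s)$, with $\mathbb E[u_s\mid\mathcal F_{s-1}]=0$ and $\mathbb E[u_su_s^\top\mid\mathcal F_{s-1}]=\Sigma_s$.
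- **(A2)** The norms $\|x_{s-1}\|,\|x_s\|,\|u_s\|,\|A_s\|$ are at most $K$, and $\Sigma_s\succeq\lambda I_2$.
- **(A3)** $\|B_s-B_t\|_2\le L_B|t-s|$ and $\|\Sigma_s-\Sigma_t\|_2\le L_\Sigma|t-s|$.
- **(A4)** With probability at least $1-\eta$, all pairs satisfy $\lambda_{\min}(G)\ge g$.

LLR assume (A1), (A3) and (A4). They also assume uniformly bounded regressors and innovations, and a compact set of stable, positive-definite parameters, which together give (A2). Section 4.1 shows that it is enough to bound the regressors inside the window.

**Proposition 1 (Uniform cost error).** *Under (A1)–(A4), there is a constant $C$, depending only on $K,\lambda,g,H$, such that for every $n\ge1$ and $\alpha\in(0,1)$, with probability at least $1-\alpha-\eta$,*

$$
\|\widehat D_t-D_t\|\le C\varepsilon_n,\qquad
\varepsilon_n=S_n+(L_B+L_\Sigma)(n-1),\qquad
S_n=\sqrt{\frac{\log(24M/\alpha)}{n}}.
\tag{3.5}
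$$

Proposition 5 of LLR asserts, with the same probability and for a restricted set of window lengths, the bound

$$
C_1S_n+C_2(L_B+L_\Sigma)(n-1)+C_3\big(S_n+L_B(n-1)\big)^2,
$$

with constants independent of $n$ and $N$. It follows from (3.5) by taking $C_1=C_2=C$ and any $C_3>0$.

The reason for the result is that $(\widehat B\;\;\widehat\Sigma)$ is exactly a matrix-weighted average of the parameters $(B_s\;\;\Sigma_s)$ over the window, plus a term driven by a martingale average. The weighted average accounts for the drift term, and the martingale accounts for the sampling term. Equation (3.4) carries both over to the costs. Appendix A.1 gives the proof.

### 3.4 Tree and Selection Recovery

The recovery guarantees of LLR now hold for every window length. We record them for completeness, with their argument unchanged.

Suppose that $D_t$ has a unique MST $T$. For an edge $e\notin T$, let $\gamma_e$ be its cost minus the largest cost on the path in $T$ between its endpoints. For $1\le k<N$, let $\Delta_k$ be the difference between the $k$th and $(k+1)$th largest degrees in $T$.

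**Corollary 1 (Recovery).** *Let $q=\#\{e\notin T:\gamma_e\le2C\varepsilon_n\}$. When (3.5) holds, every MST of $\widehat D_t$ has at most $q$ edges outside $T$. It equals $T$ if $q=0$, and it has the same $k$ highest-degree stocks as $T$ if $\Delta_k>2q$.*

## 4 Robustness to the Assumptions

### 4.1 The Final Return

Assumption (A2) bounds $x_t$, which is not a regressor within the window. This bound can be omitted. If $n=1$ or $L_B>1$, then $\varepsilon_n>1$, and (3.5) holds with any $C\ge1$ because costs lie in $[0,1]$. Otherwise, subtracting (3.1) at two consecutive dates gives

$$
x_t=x_{t-1}+(B_t-B_{t-1})z_{t-1}+A_{t-1}(x_{t-1}-x_{t-2})+u_t-u_{t-1}.
$$

Hence $\|x_t\|\le9K^2$, and (A2) holds with $9K^2$ in place of $K$.

### 4.2 The Regressor Matrix

Nondegenerate innovations are known to keep the regressor matrix of an autoregression away from singularity (see, for example, Simchowitz et al., 2018). In our setting, this follows from the concentration event already used for Proposition 1.

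**Proposition 2 (Cost error without a regressor condition).** *Under (A1)–(A3) alone, (3.5) holds with probability at least $1-\alpha$, with $C$ depending only on $K,\lambda,H$.*

This extension is proved in Appendix A.3. It is not needed for the theorem of LLR.

## 5 Discussion and Conclusion

The rolling-window bound follows from one linear system, one concentration bound and one identity for ratios. The argument shows that the quadratic remainder and the window restriction are unnecessary. It also makes no use of the stability of the population or the fitted VAR.

Some limitations of the original result remain. The data are assumed to be bounded, the horizon is fixed, and we have not optimized the constant. The bound concerns the accuracy of the estimated network and says nothing about the returns of portfolios selected from it.

## Appendix A: Proofs

We use the Azuma–Hoeffding inequality (Hoeffding, 1963; Azuma, 1967): if $X_1,\dots,X_n$ are martingale differences with $|X_s|\le c$, then $\mathbb P(|\overline X|>r)\le2e^{-nr^2/(2c^2)}$ for every $r>0$.

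### A.1 Proof of Proposition 1: Uniform Cost Error

Constants in $O(\cdot)$ are deterministic and depend only on $K,\lambda,g,H$.

**The parameters.** Put

$$
\Theta_s=(B_s\;\;\Sigma_s),\qquad
\widehat\Theta=(\widehat B\;\;\widehat\Sigma),\qquad
w_s=\begin{pmatrix}z_{s-1}\\x_s\end{pmatrix},\qquad
J_s=\begin{pmatrix}z_{s-1}z_{s-1}^\top&z_{s-1}x_s^\top\\0&I_2\end{pmatrix}.
$$

Multiplying (3.1) by $w_s^\top$ gives

$$
x_sw_s^\top=\Theta_sJ_s+\xi_s,\qquad \xi_s=u_sw_s^\top-(0\;\;\Sigma_s)\in\mathbb R^{2\times5}.
\tag{A.1}
$$

By (A1), the conditional means of $u_sz_{s-1}^\top$ and $u_sx_s^\top$ are $0$ and $\Sigma_s$. Thus $\xi_s$ is a martingale difference, and $\|\xi_s\|\le2K^2$. By Azuma–Hoeffding and a union bound over $10M$ entries, the event

$$
\mathcal E=\{\|\overline\xi\|\le3K^2S_n\text{ for all pairs}\}
$$

fails with probability at most $20Me^{-nS_n^2}<\alpha$. We work on the intersection of $\mathcal E$ with the event in (A4), which has probability at least $1-\alpha-\eta$.

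The residuals are orthogonal to the regressors, so $\overline{\widehat u_sw_s^\top}=(0\;\;\widehat\Sigma)$. This is the first identity below, and (A.1) turns it into the second:

$$
\widehat\Theta\,\overline J=\overline{x_sw_s^\top},\qquad
(\widehat\Theta-\Theta_t)\,\overline J=\overline\xi+\overline{(\Theta_s-\Theta_t)J_s}.
\tag{A.2}
$$

Since $\|J_s\|\le K^2$ and $\det\overline J=\det G\ge g^3$, Cramer's rule gives $\overline J^{\,-1}=O(1)$. By (A3), $\|\Theta_s-\Theta_t\|\le(L_B+L_\Sigma)(n-1)$. The two identities therefore yield

$$
\widehat\Theta=O(1),\qquad \widehat\Theta-\Theta_t=O(\varepsilon_n).
\tag{A.3}
$$

**The costs.** Evaluate $P$, $Q$ and $\omega=\omega_{12}$ from (3.4) at $(A_t,\Sigma_t)$, and use hats for their values at $(\widehat A,\widehat\Sigma)$. Polynomials are Lipschitz on bounded sets, so (A2) and (A.3) show that $\widehat P-P$ and $\widehat Q-Q$ are $O(\varepsilon_n)$.

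We have $\widehat\omega\in[0,1]$ and $\widehat\omega\widehat Q=(1-\widehat\omega)\widehat P$. This also holds if a residual variance is zero, because the corresponding column of $\widehat\Sigma$ then vanishes and $\widehat P=\widehat Q=0$. Hence

$$
(P+Q)(\widehat\omega-\omega)=(1-\widehat\omega)(\widehat P-P)-\widehat\omega(\widehat Q-Q).
\tag{A.4}
$$

The term $h=0$ of $Q$ gives $P+Q\ge\sigma_{22}\sigma_{11}^2\ge\lambda^3$, so

$$
|\widehat\omega-\omega|\le\lambda^{-3}\max\{|\widehat P-P|,|\widehat Q-Q|\}=O(\varepsilon_n).
\tag{A.5}
$$

Exchanging the two stocks gives the same bound for $\omega_{21}$, and therefore for $d=1-\max\{\omega_{12},\omega_{21}\}$. The constant is the same for all pairs. ∎

*Remark.* A zero residual variance makes the middle expression in (A.5) at least one. On the event used in the proof, the estimated costs are therefore given by (3.3), without any convention, whenever $C\varepsilon_n<1$.

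### A.2 Proof of Corollary 1: Recovery

If $\gamma_e>2C\varepsilon_n$, then under $\widehat D_t$ the edge $e$ is strictly the most expensive on the cycle that it forms with $T$. It thus belongs to no MST of $\widehat D_t$. At most $q$ edges enter the tree and equally many leave, so each degree changes by at most $q$. A degree difference larger than $2q$ keeps its sign. ∎

### A.3 Proof of Proposition 2: Cost Error without a Regressor Condition

Here constants in $O(\cdot)$ depend only on $K$. Let $y_s=(1,u_s^\top)^\top$. The coordinates of $z_s$ are among those of $w_s$, so on $\mathcal E$,

$$
R:=\overline{y_sz_s^\top}=\begin{pmatrix}1&\overline{x_s}^{\,\top}\\0&\overline{\Sigma_s}\end{pmatrix}+O(S_n).
$$

Both matrices have bounded entries and $\overline{\Sigma_s}\succeq\lambda I_2$, so $(\det R)^2\ge\lambda^4-O(S_n)$. The Cauchy–Binet formula with the Cauchy–Schwarz inequality, followed by Hadamard's inequality, gives

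$$
(\det R)^2\le\det\overline{y_sy_s^\top}\cdot\det\overline{z_sz_s^\top}\le K^4\det\overline{z_sz_s^\top}.
$$

Moreover, $\overline{z_sz_s^\top}-G=(z_tz_t^\top-z_{t-n}z_{t-n}^\top)/n=O(S_n)$. With $\kappa=\lambda^4/(2K^4)$ and some $c=c(K)>0$, we conclude that on $\mathcal E$ every pair satisfies

$$
\det G\ge2\kappa-cS_n.
$$

If $cS_n\le\kappa$, then $\det G\ge\kappa$. The proof in A.1 then applies with $\kappa$ in place of $g^3$, since it uses (A4) only through this determinant. If $cS_n>\kappa$, then $\|\widehat D_t-D_t\|\le1<(c/\kappa)\varepsilon_n$. In both cases the bound holds on $\mathcal E$, which has probability at least $1-\alpha$. ∎
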